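# Relax, Compensate, then Repair: Lower Bounds on Max-Marginals in Attractive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compensation for relaxed equivalence constraints assigns a value to every MAP query. We ask whether the original model can attain these values. For attractive (supermodular) models and monotone queries, which include all max-marginals of binary variables, we answer by repairing invalid assignments at a bounded cost. Every REC-BP compensation, and hence every fixed point of max-product belief propagation, then gives lower bounds on such queries. With totally ordered states and $k$ relaxed constraints, REC-I determines each query's distance from the optimum to within a factor of $k^2+k+1$, and this factor is sharp. Finally, in a binary attractive model where REC-BP has the correct MAP value, recovering constraints and resuming the iteration always converges and never worsens a max-marginal.

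## 1 Introduction

A hard MAP problem can be simplified by dropping equivalence constraints, and the resulting error can be reduced by putting unary factors in their place. Choi and Darwiche [1] proposed two conditions on these factors. One, REC-BP, generalizes max-product belief propagation. The other, REC-I, bounds the MAP value from above, and it does the same for the value of every valid partial assignment [1, Thm. 4].

An upper bound tells us that a state is bad. It cannot tell us that a state is good, since the assignment behind a high compensated value may violate the dropped constraints. We therefore ask: *when a compensation reports a high value for a query, must some valid assignment achieve nearly that value?*

Earlier work on attractive models answers this for the optimum. Agreement among the optimal assignments of subproblems yields an exact MAP assignment [4, 5], and a suitable schedule leads max-product to one in the binary pairwise case [6]. Below the optimum, the guarantees we know for convex methods are upper bounds ([1, Thm. 4] and [4, Cor. 1]). Werner [7] observes that these methods approximate max-marginals poorly in comparison with max-product. For sum-product, Ruozzi [8] proved that the Bethe approximation underestimates the partition function of a binary log-supermodular model. Weller and Jebara [9] proved that clamping improves it in the pairwise case.

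We treat the values below the optimum, for any attractive relaxation, for factors of any size, and at every fixed point. One repair procedure shows that the inequality of [1, Thm. 4] has a reversed counterpart for REC-BP and a sharp converse for REC-I. A variant of the converse covers forest relaxations of all binary pairwise models. We then use repair to study the recovery of constraints [2]. Our aim is to say what compensated values mean. For binary pairwise attractive models, exact max-marginals can already be computed by graph cuts [10].

## 2 Relaxations and Compensations

A model $\mathcal M$ consists of real-valued log-factors over finite variables, together with equivalence constraints. We relax $k\ge1$ constraints $X_i\equiv X_j$, and we identify the two variables of any constraint that is kept. The sum of the factors at a complete assignment $\mathbf x$ is $\text{r-map}(\mathbf x)$. The assignment is *valid* if it satisfies the relaxed constraints, and then $\text{map}(\mathbf x)=\text{r-map}(\mathbf x)$.

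A compensation adds two unary factors $\theta(X_i),\theta(X_j)$ for each relaxed constraint, giving values $\text{c-map}(\mathbf x)$. A *query* $A$ is a nonempty set of complete assignments, such as $X_i=x$. We write $\text{c-map}(A)$ for the maximum over $A$, and $\text{map}(A)$ for the maximum over its valid members. A star denotes the unrestricted maximum.

We speak of a *$\rho$-compensation* if each relaxed constraint has a constant $\gamma_{ij}$ such that, for all states $x$,

$$
\begin{aligned}
\text{c-map}(X_i=x)&=\text{c-map}(X_j=x),\\
\theta(X_i=x)+\theta(X_j=x)&=\rho\cdot\text{c-map}(X_i=x)-\gamma_{ij}.
\end{aligned}\tag{1}
$$

Three known schemes have this form.

| Scheme | $\rho$ | $\gamma_{ij}$ |
|---|---|---|
| REC-BP [1] | $1$ | $\frac{k}{1+k}\text{c-map}^\star$ |
| REC-I [1] | $\frac1{1+k}$ | $0$ |
| Dual decomposition with equal max-marginals [3] | $0$ | $0$ |

Define the *compensated gap* of a query and the *estimate* of the MAP value by

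$$
g(A)=\text{c-map}^\star-\text{c-map}(A),\qquad
\text{est}^\star=\text{c-map}^\star-\sum_{X_i\equiv X_j}\big(\rho\cdot\text{c-map}^\star-\gamma_{ij}\big).
$$

For both REC-BP and REC-I, $\text{est}^\star=\frac1{1+k}\text{c-map}^\star$. Adding constants to the factors $\theta$ changes neither $g$ nor $\text{est}^\star$. When $\rho=1$ or $\rho=\frac1{1+k}$, we obtain the constants in the table by shifting until each sum $\theta(X_i=x)+\theta(X_j=x)$ has maximum $\text{est}^\star$. We therefore ignore normalization.

For a valid assignment, Equation 1 gives

$$
\text{map}(\mathbf x)=\text{est}^\star-g(\mathbf x)+\rho\sum_{X_i\equiv X_j}g(X_i=x_i).\tag{2}
$$

Since $g(X_i=x_i)\le g(\mathbf x)$, it follows for $0\le\rho\le 1/k$ that

$$
\text{map}(A)\le\text{est}^\star-(1-\rho k)\,g(A).\tag{3}
$$

For REC-I the right side is $\frac1{1+k}\text{c-map}(A)$, which is the bound of [1, Thm. 4].

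## 3 Repair

Suppose the states of each variable form a finite lattice, the same one at both ends of a constraint. Totally ordered states are the main example. Tuples of such states are another, and distributivity is not required. We order assignments coordinatewise, and call the relaxation *attractive* if r-map is supermodular:

$$
\text{r-map}(\mathbf x\vee\mathbf y)+\text{r-map}(\mathbf x\wedge\mathbf y)\ge\text{r-map}(\mathbf x)+\text{r-map}(\mathbf y).
$$

If all factors of $\mathcal M$ are supermodular, every relaxation is attractive.

We call a compensation attractive if c-map is supermodular. With totally ordered states, unary factors do not affect supermodularity, so *every compensation of an attractive relaxation is attractive*. On other lattices this need not hold, and attractiveness of the compensation is an additional assumption. The claims in the abstract and introduction about every compensation and every fixed point are thus made for totally ordered states.

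A query is *monotone* if it is closed upward or closed downward. Examples are $X_i\ge a$ and $X_i\le a$. For binary variables, each query $X_i=a$ is monotone, as is the query that sets a group of variables to a common state.

### 3.1 Intuition: a single constraint

Take one binary constraint in an attractive relaxation. Suppose that state $0$ is optimal in the compensation and that state $1$ has gap $t$. The best assignment with $X_i=1$ may have $X_j=0$, and conversely. Their join is valid, and its gap is at most $2t$.

By Equation 2, an amount $\rho t$ of this gap comes from the compensating factors and is absent from the true model. The join therefore falls short of $\text{est}^\star$ by at most $(2-\rho)t$. Under REC-BP this is $t$, so the repair costs nothing.

### 3.2 An algorithm

With more constraints, repairing one may break another. We simply continue.

> **Repair.** Start with $\mathbf x=\mathbf y$. While some relaxed constraint, with its ends named in either order, has $x_i\not\le x_j$:
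> 1. find an assignment $\mathbf w$ that maximizes c-map subject to $w_j\ge x_i$;
> 2. replace $\mathbf x$ by $\mathbf x\vee\mathbf w$.

Each round is one MAP query to the compensation. Let $h+1$ be the largest number of states in a chain, so that $h=1$ for binary variables.

**Proposition 1** *Consider an attractive $\rho$-compensation for $k$ relaxed constraints. From any assignment $\mathbf y$, repair halts within $kh$ rounds at a valid $\mathbf x\ge\mathbf y$ with*

$$
g(\mathbf x)\le g(\mathbf y)+\sum_{X_i\equiv X_j}g(X_i=x_i).
$$

*If states are totally ordered, each term of the sum is at most $g(\mathbf y)$.*

## 4 Bounds from Below

### 4.1 REC-BP

**Theorem 1** *Consider an attractive REC-BP compensation for $k$ relaxed constraints. Its greatest optimal assignment $\mathbf x^+$ is valid, with $\text{map}(\mathbf x^+)=\text{est}^\star$. Every monotone query satisfies*

$$
\text{map}(A)\ \ge\ \text{est}^\star-g(A)\ =\ \text{c-map}(A)-\tfrac{k}{1+k}\,\text{c-map}^\star .
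$$

A fully disconnected relaxation gives the following statement about max-product.

**Corollary 1** *Consider a factor graph with totally ordered states and supermodular log-factors. At any fixed point of max-product, let $b_i$ be the log-beliefs, shifted to have maximum $0$, and let $x_i^+$ be the greatest maximizer of $b_i$. Then both $\text{map}(X_i\ge a)$ and $\text{map}(X_i\le a)$ are at least $\text{map}(\mathbf x^+)+b_i(a)$. In particular, if $X_i$ is binary,*

$$
\text{map}(X_i=a)\ge\text{map}(\mathbf x^+)+b_i(a).
$$

On a binary attractive model, max-product thus never understates the cost of departing from its decoded assignment.

These statements hold even when $\mathbf x^+$ is suboptimal, which can happen.

**Example 1** Take four binary variables, with $X_1\equiv X_2$ and $X_3\equiv X_4$ relaxed. Let r-map be $0$ at $0000$, $1$ at $1111$, and $-1$ elsewhere. This function is supermodular. Set $\theta(X_i=0)=0$ and $\theta(X_i=1)=-1$ for every $i$. Then $\text{c-map}(X_i=0)=0$ and $\text{c-map}(X_i=1)=-2$, so the REC-BP condition holds. The compensation's unique optimum $0000$ is valid, yet $\text{map}^\star=1$.

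The example also shows that the REC-BP case of [1, Thm. 2] fails for $k=2$. The last step of that argument cancels a factor $1-k$ without reversing the inequality. The REC-I case is unaffected.

### 4.2 REC-I

**Theorem 2** *Consider a $\rho$-compensation, with $0\le\rho\le1$, of an attractive relaxation with totally ordered states and $k$ relaxed constraints. Every monotone query satisfies*

$$
\text{map}(A)\ge\text{est}^\star-(1+k-\rho k)\,g(A).
$$

*If $\rho\le1/k$, then $\text{est}^\star=\text{map}^\star$ and*

$$
(1-\rho k)\,g(A)\ \le\ \text{map}^\star-\text{map}(A)\ \le\ (1+k-\rho k)\,g(A).\tag{4}
$$

*For every $k$ and every such $\rho$, each constant in Equation 4 is attained by a binary model with $g(A)>0$.*

For REC-I, let $\delta(A)=g(A)/(1+k)$ be the gap certified by [1, Thm. 4]. Equation 4 becomes

$$
\delta(A)\ \le\ \text{map}^\star-\text{map}(A)\ \le\ (k^2+k+1)\,\delta(A).
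$$

For dual decomposition the corresponding factor is $k+1$. The worst case is a chain of equivalent variables, over which the compensation spreads a single penalty evenly. This quantifies Werner's observation [7].

The restriction to monotone queries cannot be dropped from Theorem 1 or 2. On states $\{1,2,3\}$, let $\text{r-map}(x_1,x_2)=-[x_1\le2][x_2\ge2]$, where brackets denote indicators, and relax $X_1\equiv X_2$. This relaxation is attractive. Zero parameters form a $\rho$-compensation for every $\rho$, with $\text{est}^\star=0$ and $g(X_1=2)=0$. However, $\text{map}(X_1=2)=-1$.

### 4.3 Beyond attractive models

No further factor can be admitted alongside the supermodular ones.

**Proposition 2** *Let $f$ be a factor on totally ordered states that is not supermodular, and let $0\le\rho\le1$ and $C>0$. Some model made of $f$ and supermodular factors has a $\rho$-compensation, for one relaxed binary constraint $U\equiv U'$, with $\text{est}^\star=\text{map}^\star$ and*

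$$
\text{map}^\star-\text{map}(U=1)>C\cdot g(U=1).
$$

In frustrated binary models, the gaps still measure a related quantity. Call a relaxation over binary variables *balanced* if r-map is supermodular for some ordering of each variable's two states. The two ends of a constraint may now be ordered oppositely. Every forest relaxation of a binary pairwise model is balanced, since the orders can be chosen one edge at a time.

Call parameters *zero-sum* if $\theta(X_i=x)+\theta(X_j=x)=0$ throughout. Let $\text{dd}^\star$ be the least value of $\text{c-map}^\star$ over all zero-sum parameters, which is the optimal dual decomposition bound. Let $\text{margin}(X=a)$ be the largest bonus that can be added to state $a$ of $X$ without raising $\text{dd}^\star$.

**Theorem 3** *Consider a $\rho$-compensation, with $0\le\rho\le1$, of a balanced relaxation with binary variables and $k$ relaxed constraints. Then $\text{est}^\star\le\text{dd}^\star$, and every state satisfies*

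$$
\text{margin}(X=a)\le(1+k-\rho k)\,g(X=a)+2(\text{dd}^\star-\text{est}^\star).
$$

*If $\rho\le1/k$, then $\text{est}^\star=\text{dd}^\star$ and $\text{margin}(X=a)\ge(1-\rho k)\,g(X=a)$.*

The equality $\text{est}^\star=\text{dd}^\star$ is the counterpart of [4, Thm. 4]. The new content is that one REC-I compensation determines all the margins to within the factor $k^2+k+1$.

## 5 Recovery

Recovering constraints leads from max-product toward exact inference [2]. Exactness at the end does not imply that each step helps. We show that, for binary attractive models with a correct MAP estimate, no step hurts.

After recovering some constraints, we keep the parameters of the others and resume the REC-BP updates,

$$
\theta(X_j=x)\leftarrow\text{c-map}(X_i=x)-\theta(X_i=x)+\text{constant},\tag{5}
$$

and likewise with $i$ and $j$ exchanged. A step may update any set of these factors, with a fixed damping weight in $[0,1)$. We require only that each is updated infinitely often.

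**Theorem 4** *Consider a REC-BP compensation of an attractive relaxation with binary variables, and suppose $\text{est}^\star=\text{map}^\star$. Recover any set of constraints and resume the updates. Then:*

1. *the parameters converge, up to additive constants, to a REC-BP compensation that again has $\text{est}^\star=\text{map}^\star$;*
2. *for every monotone query $A$, the gap $g(A)$ does not increase at the recovery or at any update, and it stays at least $\text{map}^\star-\text{map}(A)$.*

The theorem can be applied repeatedly. In any order of recovery, all the estimates $\text{map}^\star-g(X_i=x)$ rise monotonically to the true max-marginals. For pairwise models, the optimal fixed point constructed in [6] is a suitable start.

The assumption $\text{est}^\star=\text{map}^\star$ is needed. In Example 1 we have $g(X_1=0)=0$, while the true gap is $1$. Recovering both constraints therefore increases this gap.

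## 6 Conclusion

In attractive models with ordered states, the compensated value of a monotone query is backed by a valid assignment that repair can find. The weight $\rho$ determines how much of the repair the compensation has already paid for. REC-BP pays for all of it and gives lower bounds. REC-I pays for little enough to give upper bounds, and its gaps can be too small by a factor of exactly $k^2+k+1$. We leave open whether some form of Theorem 4 holds for variables with more than two states.

## A Proofs

In an attractive compensation, $g(\mathbf x)$ is nonnegative and submodular. Equation 1 gives $g(X_i\ge a)=g(X_j\ge a)$, and this quantity is nondecreasing in $a$. We treat upward-closed queries. Reversing all orders covers the downward-closed ones.

**Lemma 1** *Consider an attractive $\rho$-compensation and a set $R$ of its relaxed constraints. Put*

$$
G_R(\mathbf x)=g(\mathbf x)-\sum_{(X_i\equiv X_j)\in R}g(X_i\ge x_i\wedge x_j).
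$$

*Run repair from $\mathbf y$ on the constraints in $R$ only. It halts within $|R|h$ rounds at an assignment $\mathbf x\ge\mathbf y$ that satisfies $R$, and*

$$
g(\mathbf x)-\sum_{(X_i\equiv X_j)\in R}g(X_i=x_i)\ \le\ G_R(\mathbf y)\ \le\ g(\mathbf y).\tag{6}
$$

*If states are totally ordered, then $g(X_u=x_u)\le g(\mathbf y)$ for every variable $X_u$.*

**Proof** Consider a round with $x_i\not\le x_j$, and let $\mathbf x'=\mathbf x\vee\mathbf w$. By the choice of $\mathbf w$, we have $g(\mathbf w)=g(X_j\ge x_i)=g(X_i\ge x_i)$. The $j$th coordinate of $\mathbf x\wedge\mathbf w$ is at least $x_i\wedge x_j$. Hence

$$
\begin{aligned}
g(\mathbf x')-g(\mathbf x)&\le g(\mathbf w)-g(\mathbf x\wedge\mathbf w)\\
&\le g(X_i\ge x_i)-g(X_i\ge x_i\wedge x_j)\\
&\le g(X_i\ge x'_i\wedge x'_j)-g(X_i\ge x_i\wedge x_j),
\end{aligned}
$$

where the last line uses $x'_i\wedge x'_j\ge x_i$. The terms subtracted in $G_R$ for the other constraints cannot decrease, since $\mathbf x'\ge\mathbf x$. So $G_R(\mathbf x')\le G_R(\mathbf x)$.

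The round strictly raises $x_i\wedge x_j$, so each constraint is selected at most $h$ times. At termination $x_i=x_j$ throughout $R$, and $g(X_i\ge x_i)\le g(X_i=x_i)$ gives Equation 6.

The last claim holds at the start. If it holds before a round, then $g(\mathbf w)\le g(X_i=x_i)\le g(\mathbf y)$. With totally ordered states, each $x'_u$ equals $x_u$ or $w_u$, so the claim holds after the round. □

**Proof of Proposition 1** Apply Lemma 1 with $R$ the set of all relaxed constraints. □

**Proof of Theorem 1** The first claim follows the argument of [4, 5]. Optimal assignments of a supermodular function are closed under joins, so a greatest one $\mathbf x^+$ exists. Its coordinate $x_i^+$ is the join of the states with $g(X_i=x)=0$. These states are the same at both ends of a constraint, so $\mathbf x^+$ is valid. Equation 2 gives $\text{map}(\mathbf x^+)=\text{est}^\star$.

Now take $\mathbf y\in A$ with $g(\mathbf y)=g(A)$, and repair it to $\mathbf x$. Then $\mathbf x\in A$, because $\mathbf x\ge\mathbf y$. Proposition 1 and Equation 2 with $\rho=1$ give $\text{map}(\mathbf x)\ge\text{est}^\star-g(\mathbf y)$. □

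**Proof of Corollary 1** We use the correspondence of [1, Thm. 1]. Give each factor a private clone of each of its variables, and relax all constraints between variables and clones. Place the factor-to-variable log-message on the variable, and the opposite log-message on the clone.

At a fixed point, the max-marginal at either end equals the sum of these two messages plus a constant. Both max-marginals have maximum $\text{c-map}^\star$, so the constants agree. Equation 1 thus holds with $\rho=1$, and $g(X_i=a)=-b_i(a)$. Apply Theorem 1 to the queries $X_i\ge a$ and $X_i\le a$, whose gaps are at most $-b_i(a)$. □

**Proof of Theorem 2** Repair a best assignment $\mathbf y\in A$ to $\mathbf x\in A$. By Equation 2 and Proposition 1,

$$
\begin{aligned}
\text{map}(\mathbf x)&\ge\text{est}^\star-g(\mathbf y)-(1-\rho)\sum_{X_i\equiv X_j}g(X_i=x_i)\\
&\ge\text{est}^\star-\big(1+(1-\rho)k\big)\,g(A).
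\end{aligned}
$$

Let $\rho\le1/k$. Applying this bound and Equation 3 to the set of all assignments gives $\text{est}^\star=\text{map}^\star$. Equation 4 follows.

In both extremal examples, all parameters vanish at state $0$.

For the upper constant, take binary variables $X_0,\dots,X_k$ with $\text{r-map}(\mathbf x)=-(1+k-\rho k)\,x_0$. Relax $X_{t-1}\equiv X_t$ for $1\le t\le k$, and give the $t$th constraint the parameters

$$
\theta(X_{t-1}=1)=(k-t+1)(1-\rho),\qquad \theta(X_t=1)=-1-(k-t)(1-\rho).
$$

These sum to $-\rho$, and $\text{c-map}(\mathbf x)=-\sum_t x_t$. So Equation 1 holds and $g(X_0=1)=1$, while the true gap is $1+k-\rho k$.

For the lower constant, take $2k$ binary variables joined in $k$ pairs. Let r-map be $0$ at the all-zero assignment, $-(1-\rho k)$ at the all-one assignment, and $-2$ elsewhere. Up to a constant, this is a nonnegative combination of $\prod_u x_u$ and $\prod_u(1-x_u)$, so it is supermodular. Set $\theta(X_u=1)=-\rho/2$ for every $u$. Then $\text{c-map}(X_u=0)=0$ and $\text{c-map}(X_u=1)=-1$, so Equation 1 holds. The compensated gap of $X_u=1$ is $1$, and its true gap is $1-\rho k$. □

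**Proof of Proposition 2** On a product of chains, a function is supermodular if it is supermodular in each pair of variables with the others fixed [11]. So there are variables $Y,Z$, states $a<a'$ and $b<b'$, and a setting of the other variables, for which

$$
J=f(a,b')+f(a',b)-f(a,b)-f(a',b')>0.
$$

Fix $\varepsilon>0$ and $K>J+2\varepsilon$. Add unary factors so that $(a,b),(a,b'),(a',b),(a',b')$ have values $0,-\varepsilon,-\varepsilon,-J-2\varepsilon$, and all other assignments have value below $-K$. Add binary variables $U,U'$ with the supermodular factors $-K\,|U-[Y\ge a']|$ and $-K\,|U'-[Z\ge b']|$. The settings $00,01,10,11$ of $(U,U')$ then have those same four values.

Relax $U\equiv U'$ and put $t=2\varepsilon/(2-\rho)$. At both ends, use the parameter $0$ for state $0$ and $-\rho t/2$ for state $1$. Both variables then have max-marginals $(0,-t)$. So Equation 1 holds, with $\text{est}^\star=\text{map}^\star=0$. The true gap of $U=1$ exceeds $J$, whereas $t\le2\varepsilon$. Take $\varepsilon<J/(2C)$. □

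**Proof of Theorem 3** For each constraint, subtract $\frac12[\theta(X_i=x)+\theta(X_j=x)]$ from both of its parameters. The resulting parameters are zero-sum. By Equation 1, they give an arbitrary assignment the value

$$
L(\mathbf x)=\text{est}^\star-g(\mathbf x)+\frac\rho2\sum_{X_i\equiv X_j}\big[g(X_i=x_i)+g(X_j=x_j)\big].\tag{7}
$$

Call a pair $(\mathbf p,\mathbf q)$ *matched* if $\{p_i,q_i\}=\{p_j,q_j\}$ as multisets for every relaxed constraint. The total value of a matched pair is the same under all zero-sum parameters. Hence $2\,\text{dd}^\star\ge L(\mathbf p)+L(\mathbf q)$.

Use the orders that make r-map supermodular, and let $\mathbf x^+,\mathbf x^-$ be the greatest and least optimal assignments of the compensation. Call a state *costly* if its gap is positive. The states of $X_u$ that occur in $(\mathbf x^+,\mathbf x^-)$ are exactly those that are not costly. This pair is therefore matched, and Equation 7 gives $\text{dd}^\star\ge\text{est}^\star$.

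Start from $(\mathbf p,\mathbf q)=(\mathbf x^+,\mathbf x^-)$. To *insert* a costly state $X_u=b$, take a best assignment $\mathbf w$ with $w_u=b$. If $b$ is the upper state of $X_u$, replace $\mathbf p$ by $\mathbf p\vee\mathbf w$. Otherwise replace $\mathbf q$ by $\mathbf q\wedge\mathbf w$. As $g$ is nonnegative and submodular, this raises $g(\mathbf p)+g(\mathbf q)$ by at most $g(X_u=b)$.

Since $\mathbf p$ only rises and $\mathbf q$ only falls, a variable without a costly state keeps both its states. A costly state occurs in at most one member of the pair, and once present it stays present.

Let $t=g(X=a)$, and insert $X=a$ if it is costly. While some constraint has its costly state present at just one end, insert it at the other end. Each constraint causes at most one insertion, and the final pair is matched. By induction every assignment $\mathbf w$ used has gap at most $t$, and so does every state present.

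Let $S$ be the set of constraints whose costly state is finally present, and let $t_e\le t$ be the gap of that state for $e\in S$. Then $g(\mathbf p)+g(\mathbf q)\le t+\sum_{e\in S}t_e$. By Equation 7,

$$
L(\mathbf p)+L(\mathbf q)\ \ge\ 2\,\text{est}^\star-t-(1-\rho)\sum_{e\in S}t_e\ \ge\ 2\,\text{est}^\star-(1+k-\rho k)\,t.
$$

The state $X=a$ occurs in the pair. So a bonus $\tau\ge0$ that does not raise $\text{dd}^\star$ must satisfy $2\,\text{dd}^\star\ge2\,\text{est}^\star-(1+k-\rho k)t+\tau$. This is the upper bound on the margin.

Finally, let $\rho\le1/k$. Equation 7 gives $L(\mathbf x)\le\text{est}^\star-(1-\rho k)\,g(\mathbf x)$, so $\text{dd}^\star\le\text{est}^\star$ and the two are equal. The maximum of $L$ remains at most $\text{est}^\star$ after a bonus of $(1-\rho k)t$ on $X=a$. This is the lower bound on the margin. □

For Theorem 4 we measure parameters relative to $\mathbf x^+$. An *end* $u$ is a relaxed constraint together with one of its variables, written $X_u$, and $\bar u$ is the opposite end. Put $m_u=\theta(X_u=x_u^+)-\theta(X_u=1-x_u^+)$. For any vector $n$ indexed by ends, define

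$$
E_n(\mathbf x)=\text{r-map}(\mathbf x^+)-\text{r-map}(\mathbf x)+\sum_u n_u\,[x_u\ne x_u^+].
$$

Then $E_m=g$. By Equation 1 with $\rho=1$, a constraint $e$ with ends $u,\bar u$ has

$$
\beta_e:=m_u+m_{\bar u}=g(X_u\ne x_u^+)\ge0.
$$

**Lemma 2** *Under the assumptions of Theorem 4, there is a vector $\ell\le m$ with $\ell_u+\ell_{\bar u}=0$ for every end and $E_\ell(\mathbf x)\ge0$ for every assignment.*

**Proof** Let $P$ be the set of constraints whose variables are $0$ in $\mathbf x^+$, and write $i,j$ for the ends of $e\in P$. When $R$ contains all relaxed constraints,

$$
G_R(\mathbf y)=g(\mathbf y)-\sum_{e\in P}\beta_e\,y_iy_j.
$$

By Equations 2 and 6, repairing $\mathbf y$ gives a valid assignment of value at least $\text{est}^\star-G_R(\mathbf y)$. Since $\text{est}^\star=\text{map}^\star$, we have $G_R\ge0$.

We now use a standard convexity argument [12]. Let $\mu$ range over distributions on assignments, and write $p_i=\mathbb E_\mu y_i$. By the minimax theorem,

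$$
\max_{\alpha\in[0,1]^P}\min_{\mathbf y}\Big[g(\mathbf y)-\sum_{e\in P}\beta_e\big(\alpha_ey_i+(1-\alpha_e)y_j\big)\Big]
=\min_\mu\Big[\mathbb E_\mu g-\sum_{e\in P}\beta_e\min(p_i,p_j)\Big].
$$

Among distributions with given marginals, the expectation of a submodular function is minimized by taking $y_i=[p_i\ge\tau]$ for all $i$, with one uniform $\tau\in[0,1]$; see [12]. Under that distribution $\mathbb E\,y_iy_j=\min(p_i,p_j)$. The right side is therefore an expectation of $G_R$, and it is nonnegative.

Take a maximizing $\alpha$. For $e\in P$, set $\ell_i=m_i-\alpha_e\beta_e$ and $\ell_j=m_j-(1-\alpha_e)\beta_e$. An assignment $\mathbf y\ge\mathbf x^+$ agrees with $\mathbf x^+$ at all ends outside $P$, so $E_\ell(\mathbf y)\ge0$ however $\ell$ is defined there.

The same argument with the order reversed defines $\ell$ outside $P$ and gives $E_\ell(\mathbf y)\ge0$ for $\mathbf y\le\mathbf x^+$. Finally, $E_\ell$ is submodular and vanishes at $\mathbf x^+$, so

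$$
E_\ell(\mathbf x)\ge E_\ell(\mathbf x\vee\mathbf x^+)+E_\ell(\mathbf x\wedge\mathbf x^+)\ge0. \qquad\square
$$

**Proof of Theorem 4** Let $R$ be the set of recovered constraints. From now on, assignments satisfy $R$ and vectors are restricted to the remaining ends. Write $E'_n$ for $E_n$ with its sum so restricted, and keep $g$ for the gaps before recovery.

The terms of $\ell$ cancel on $R$, so $E'_\ell=E_\ell\ge0$. Also $E'_m(\mathbf x)=g(\mathbf x)-\sum_R g(X_i=x_i)$. Equation 6 therefore gives, for every monotone $A$,

$$
\min_{\mathbf x\in A}E'_m(\mathbf x)\le g(A).\tag{8}
$$

Define

$$
T(n)_{\bar u}=\min\{E'_n(\mathbf x):x_u\ne x_u^+\}-n_u .
$$

The term $n_u$ cancels, so $T$ is order-preserving. It is also continuous.

Suppose the current parameters have a vector $n\ge\ell$. Then $E'_n\ge E'_\ell\ge0$, so $\mathbf x^+$ is optimal and $E'_n$ is the current gap function. In that case the undamped update of Equation 5 replaces $n_{\bar u}$ by $T(n)_{\bar u}$.

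We have $T(\ell)_{\bar u}\ge-\ell_u=\ell_{\bar u}$. The query $X_u\ne x_u^+$ is monotone, so Equation 8 gives $T(m)_{\bar u}\le\beta_e-m_u=m_{\bar u}$. Thus $n=m$ satisfies

$$
\ell\le n\qquad\text{and}\qquad T(n)\le n .
$$

From any such $n$, a step produces $n'$ with $T(n)\le n'\le n$. Then $\ell\le T(\ell)\le T(n)\le n'$ and $T(n')\le T(n)\le n'$, so both conditions persist.

The iterates thus decrease to a limit $n^\infty\ge\ell$. Each coordinate is updated infinitely often with a fixed damping weight, so continuity gives $T(n^\infty)=n^\infty$. At both ends of each remaining constraint, the state that differs from $\mathbf x^+$ therefore has gap $n^\infty_u+n^\infty_{\bar u}$. This is Equation 1 with $\rho=1$. Since $\mathbf x^+$ is still valid and optimal, Equation 2 gives $\text{est}^\star=\text{map}(\mathbf x^+)=\text{map}^\star$. This proves the first claim.

By Equation 8, the gap of a monotone query does not increase at the recovery. It does not increase afterward, because $n$ only decreases. By Theorem 1 its limit is at least $\text{map}^\star-\text{map}(A)$, with equality if no relaxed constraint remains. This proves the second claim. □
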